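# Decidable and Undecidable Cases of Linear Mixed-Time Probability Equations in Three-State Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Meyden and Patra showed that, in a fixed four-state Markov chain, it is undecidable whether a polynomial equation between probabilities taken at several unknown times has a solution. We consider the logic that allows only *linear* equations between such probabilities, together with order constraints on the times. We classify its model checking problem for every chain with rational probabilities and at most three states. If the probability of some proposition at time $t$ has the form $c+(at+b)\beta^{-t}$, with $a\neq0$ and $\beta$ an integer of absolute value at least two, then even existentially quantified conjunctions are undecidable. In every other case the whole first order logic is decidable. Thus three states suffice for undecidability without multiplication of probabilities, and two do not. The proof also shows that existential Presburger arithmetic with a predicate for the numbers $n2^n$ is undecidable. Decidability of the full first order theory of this structure was left open by Karimov, Nieuwveld and Ouaknine.

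## 1 Introduction

In probabilistic model checking, a system is presented as a finite Markov chain, and a specification makes assertions about the probabilities of events in that chain. Some specifications compare probabilities at different moments, for example to say that an observer's confidence in a fact has halved between one time and another. Logics for such properties have variables that range over time, and probability terms that depend on these variables.

Beauquier, Rabinovich and Slissenko [2] studied a logic of this kind in which each probability is compared with a constant. They proved it decidable outside a small set of thresholds. Van der Meyden and Patra [10], motivated by subjective probability, allowed polynomial combinations of probability terms. They proved that in a fixed chain with four states there is no algorithm for the *mixed-time* formulas
$$\exists t_1\ldots t_n\;\big(f(\Pr(p_1(t_{i_1})),\ldots,\Pr(p_m(t_{i_m})))=0\big),$$
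where $f$ is a rational polynomial [10, Theorem 11]. Their chain generates the functions $2^{-t}$ and $t2^{-t}$. The quotient of these is $t$, so clearing denominators turns any Diophantine equation into a mixed-time formula.

That argument takes its multiplication from the specification language. Many probability logics, such as that of Fagin and Halpern [5], have only linear combinations. One might therefore hope that linear equations are manageable, at least in very small chains.

We determine exactly when this is so for rational chains with at most three states. Our logic has linear equations between terms $\Pr(p(t))$, and order constraints $t+k\le t'$ with $k$ constant. It has neither multiplication of probabilities nor addition of time variables. There are only two possibilities.

* Some proposition has probability $c+(at+b)\beta^{-t}$, with $a\ne0$ and $\beta$ an integer, $|\beta|\geq 2$. Then existentially quantified conjunctions of a bounded number of atoms are undecidable.
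* There is no such proposition. Then every first order formula translates effectively into Presburger arithmetic.

The least number of states at which the logic is undecidable is therefore three. The boundary is not determined by the transition graph, or by the sizes of the Jordan blocks. One family of three-state chains is undecidable when its holding probability is $1/2$ or $1/3$, and decidable when it is $2/3$.

The lower bound also answers a question about arithmetic. Karimov, Nieuwveld and Ouaknine [7] consider Presburger arithmetic with a predicate for the values of an integer recurrence of order two. They leave one case open, that of a repeated root, and give $n2^n$ as an example. We show that in all the nontrivial instances of this case, even the existential theory is undecidable.

Section 2 defines the logic, and Section 3 relates it to exponential equations. Section 4 states and proves the classification, and Section 5 concludes. We discuss further related work alongside the arguments that it concerns.

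## 2 Mixed-Time Probability

### 2.1 Markov Chains

A *chain* is a tuple $M=(S,PI,PT,\pi)$. Here $S$ is a finite set of states, $PI$ is an initial distribution, and $PT$ is a stochastic matrix. The function $\pi$ labels each state with a subset of a finite set of atomic propositions. All entries of $PI$ and $PT$ are assumed rational. The probability of proposition $p$ at time $t\in\mathbb N=\{0,1,\ldots\}$ is
$$\Pr(p(t))=\sum_{s:\,p\in\pi(s)}(PI\cdot PT^{\,t})(s).$$

We say that $M$ is *of integer type* if there are a proposition $p$, rationals $a\neq0,b,c$, and an integer $\beta$ with $|\beta|\ge2$, such that
$$\Pr(p(t))=c+(at+b)\beta^{-t}\qquad\text{for all }t\in\mathbb N.\tag{1}$$

### 2.2 Linear Mixed-Time Logic

The logic $\mathbf{LMT}$ has the grammar
$$\phi::=\ \sum_{i=1}^n a_i\Pr(p_i(t_i))=c\ \mid\ t+k\le t'\ \mid\ \neg\phi\ \mid\ \phi\wedge\phi\ \mid\ \exists t\,\phi ,$$
where $a_i,c\in\mathbb Q$ and $k\in\mathbb Z$. Variables range over $\mathbb N$, and the semantics is the evident one. A *conjunctive sentence* is the existential closure of a conjunction of atoms. The model checking problem for a fixed chain $M$ asks whether $M\models\phi$ for a given sentence $\phi$.

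Each order constraint $t+k\le t'$ is first order definable from $<$, so $\mathbf{LMT}$ is a fragment of the logic $\mathbf{WMLOKP}$ of [10]. Two order constraints express $t'=t+k$.

### 2.3 Discussion

**Subjective probability.** If an agent makes the same observation in every state, then its probability for $p$ at time $t$ is $\Pr(p(t))$. This holds under both the clock and the perfect recall semantics of [10]. Our results therefore apply to linear equations between the beliefs of one such agent at different times.

**Examples.** For rational $0<\lambda<1$, let $M_\lambda$ have transition matrix
$$\begin{pmatrix}\lambda&1-\lambda&0\\0&\lambda&1-\lambda\\0&0&1\end{pmatrix}.$$
It starts in the first state, and its first two states are labelled $p$ and $p'$ respectively. Then $\Pr(p(t))=\lambda^t$ and $\Pr(p'(t))=t(1-\lambda)\lambda^{t-1}$. The quotient is proportional to $t$, so the argument of [10] makes polynomial formulas undecidable for every $\lambda$. However, $M_\lambda$ is of integer type only when $1/\lambda$ is an integer.

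A chain of integer type can also have all its transition probabilities positive. For the matrix
$$\frac1{24}\begin{pmatrix}17&5&2\\3&15&6\\4&4&16\end{pmatrix},$$
started in its first state, the probability of that state at time $t$ is $\frac13+\frac{t+8}{12}\,2^{-t}$.

## 3 Relating the Logic to Arithmetic

We first record which sequences a small chain can generate.

**Proposition 1.** *A chain with at most three states satisfies one of the following.*

*(a) There is a rational $\lambda$ with $0<|\lambda|<1$ such that each $\Pr(p(t))$ has the form $c+(at+b)\lambda^t$ with rational coefficients, and $a\neq0$ for some $p$.*

*(b) There are algebraic numbers $\lambda,\mu$ with moduli in $(0,1)$ such that, for $t\ge2$, each $\Pr(p(t))$ has the form $c(t)+a\lambda^t+b\mu^t$, with $c(t)$ periodic and all coefficients algebraic.*

*Case (a) requires three states.*

**Proof.** A stochastic matrix has the eigenvalue $1$, and all its eigenvalues have modulus at most one. Those of modulus one are roots of unity and have no nontrivial Jordan block. At most two eigenvalues, counted with multiplicity, have smaller modulus. The eigenvalue $0$ thus contributes nothing for $t\geq2$.

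If some $\Pr(p(t))$ has a nonzero term $at\lambda^t$ with $\lambda\neq0$, the characteristic polynomial is $(X-1)(X-\lambda)^2$. The trace shows that $\lambda$ is rational, and we have (a). Otherwise we have (b), where a missing base may be taken to be $1/2$ with coefficient zero. $\Box$

Let $\beta$ be an integer with $|\beta|\ge2$. A *$\beta$-system* is a finite conjunction of order constraints $t_i+k\le t_j$ and equations
$$\sum_i(a_it_i+b_i)\beta^{t_i}=0\qquad(a_i,b_i\in\mathbb Z),$$
in integer unknowns.

**Proposition 2.** *Suppose $M$ satisfies (1). From a $\beta$-system one can compute a conjunctive sentence that holds in $M$ iff the system has a solution in nonpositive integers.*

**Proof.** Put $\lambda=1/\beta$ and $u(t)=\Pr(p(t))-c$. Then
$$\lambda^t=\frac{u(t+1)-\lambda u(t)}{a\lambda},\qquad t\lambda^t=\frac{u(t)-b\lambda^t}{a}.$$
Write each unknown as $-t$, and introduce a companion variable constrained to equal $t+1$. These identities turn the equations into atoms of $\mathbf{LMT}$. The order constraints are reversed. $\Box$

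A similar translation applies to growing sequences.

**Proposition 3.** *Let $u_n=(an+b)\rho^n$ be an integer sequence, where $a\ne0$ and $\rho$ is an integer with $|\rho|\ge2$. Suppose $U=\{u_n:n\in\mathbb N\}\cap\mathbb N$ is infinite. Then, for some integer $\beta\ge2$, solvability of $\beta$-systems in $\mathbb N$ reduces to the existential theory of $\langle\mathbb N;0,1,<,+,U\rangle$.*

**Proof.** If $\rho>0$, take $\beta=\rho$. If $\rho<0$, the positive terms of large index are those whose indices have one fixed parity, and we take $\beta=\rho^2$. In either case, the sufficiently large elements of $U$ are enumerated by a sequence $v(n)=(a'n+b')\beta^n$ with $a'>0$. After shifting the index, we have $v(0)>0$ and $U\cap[v(0),\infty)=\{v(n):n\in\mathbb N\}$, and also
$$\beta<v(n+1)/v(n)<\beta+1\qquad\text{for all } n.$$
Since $\beta^2>\beta+1$, the pairs $(v(n),v(n+1))$ are exactly the pairs $(y,y')\in U^2$ with $v(0)\le y<y'<(\beta+1)y$. Represent $n$ by this pair. Both $\beta^n$ and $n\beta^n$ are rational linear combinations of its components. An order constraint is expressed by a finite sequence of such pairs and one comparison. $\Box$

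For the decidable cases we describe solution sets directly. Consider an equation $f_1(t_1)+\cdots+f_n(t_n)=0$ in distinct variables over $\mathbb N$. A solution is *minimal* if no nonempty proper subsum vanishes.

**Lemma 4.** *Consider a class of such equations that is closed under taking subsums. Suppose that for each equation one can compute a Presburger formula defining a set of solutions that includes all the minimal ones. Then one can compute a Presburger formula defining all the solutions.*

**Proof.** At any solution, the terms can be partitioned into minimal vanishing subsums. Take the disjunction, over all partitions of the terms, of the conjunction of the given formulas for the parts. $\Box$

## 4 Decidability and Undecidability Results

Our main result is the following.

**Theorem 5.** *Let $M$ be a chain with rational probabilities and at most three states.*

1. *If $M$ is of integer type, then model checking conjunctive sentences of $\mathbf{LMT}$ in $M$ is undecidable, even with a fixed bound on the numbers of variables and atoms.*
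2. *Otherwise, every formula of $\mathbf{LMT}$ can be effectively translated into a formula of Presburger arithmetic that is equivalent to it in $M$. In particular, model checking $\mathbf{LMT}$ in $M$ is decidable.*

*Every chain with at most two states falls under the second case.*

We prove the first part in Section 4.2, and the second in Sections 4.3 and 4.4.

### 4.1 Background

When the chain is part of the input, even the sentence $\exists t\,(\Pr(p(t))=c)$ is as hard as the Skolem problem [1]. For several indices, Derksen and Masser [4] proved that solvability of $u_1(k_1)+\cdots+u_m(k_m)=0$ is undecidable for linear recurrences in characteristic zero, with $m=557844$. Their recurrences are part of the input. Here only rational combinations of the sequences generated by one three-state chain are available.

Our source of undecidability is the theorem of Davis, Putnam, Robinson and Matiyasevich.

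**Theorem 6** ([8]). *For each recursively enumerable $E\subseteq\mathbb N$ there is an integer polynomial $P$ such that $e\in E$ iff $P(e,v_1,\ldots,v_n)=0$ has a solution in $\mathbb N$.*

In Section 4.4 we use the absolute logarithmic height $h$ on a fixed number field $F\subset\mathbb C$ (see [3, Chapter 1]). It satisfies $h(xy)\le h(x)+h(y)$ and $h(x+y)\le h(x)+h(y)+\log2$. For $x\neq0$ it satisfies $h(x^n)=|n|h(x)$ and
$$\log|x|\ge-[F:\mathbb Q]\,h(x).\tag{2}$$
If $\lambda,\mu$ are multiplicatively independent, there is $\eta>0$ with
$$h(\lambda^s\mu^t)\ge\eta\max(|s|,|t|)\qquad(s,t\in\mathbb Z).\tag{3}$$
This holds because the $S$-units modulo torsion form a lattice under the logarithmic embedding, and $h$ is a norm of the embedded vector. We also need a lower bound for linear forms in logarithms, which is a special case of Matveev's theorem.

**Theorem 7** ([9]). *There is a constant $C$, depending only on the degree of $F$, with the following property. Let $\alpha_1,\alpha_2,\alpha_3\in F^\times$, and let $k_1,k_2,k_3$ be integers of absolute value at most $N$, where $N\ge3$. If $\alpha_1^{k_1}\alpha_2^{k_2}\alpha_3^{k_3}\ne1$, then*
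$$\log|\alpha_1^{k_1}\alpha_2^{k_2}\alpha_3^{k_3}-1|\ge-C\log N\prod_{i=1}^3\max(1,h(\alpha_i)).$$

### 4.2 Chains of Integer Type

Fix an integer $\beta$ with $|\beta|\ge2$, and an undecidable recursively enumerable set $E$. We first encode $E$ as though addition of unknowns were available. We then show how a $\beta$-system can simulate addition. Both steps use the equation
$$(x+2d)\beta^{x+2d}-2(x+d)\beta^{x+d}+x\beta^x=2\beta^{x+d+y}-2\beta^{x+d}.\tag{4}$$

**Lemma 8.**

1. *For each integer $d\ge2$ there is $X(d)\in\mathbb N$ such that (4) holds with $x=X(d)$ and $y=d^2$.*
2. *Suppose $d$ and $y$ are even, $d\ge6$, and $0<y<\beta^d$. If (4) holds for some integer $x$, then $y=d^2$.*

**Proof.** Put $B=\beta^d$. Dividing (4) by $\beta^x$ gives
$$x(B-1)^2+2dB(B-1)=2B(\beta^y-1).\tag{5}$$

For the first part, put $G=1+B+\cdots+B^{d-1}$. When $y=d^2$, the solution of (5) is $x=2B(G-d)/(B-1)$. This is an integer, since $G\equiv d\pmod{B-1}$. As $B/(B-1)>0$, it remains to check that $G\ge d$. This is clear if $B>0$. If $B<0$, then $d$ is odd, and
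$$G=\frac{|B|^d+1}{|B|+1}\ge\frac{|B|^{d-1}}2\ge d.$$

For the second part, note that $B>0$, and write $y=kd+j$ with $0\le j<d$. Then $j$ is even, so $1\le\beta^j\le B/4$. Reducing (5) modulo $B-1$ shows that $B-1$ divides $2(\beta^j-1)$, which forces $j=0$. Now divide (5) by $B-1$ and reduce again. This gives $2d\equiv2k\pmod{B-1}$. Both $2d$ and $2k$ lie in $[1,B-1]$, so $k=d$. $\Box$

The congruence $(B^k-1)/(B-1)\equiv k\pmod{B-1}$ is a familiar tool for defining multiplication; see, for example, Pheidas [11].

**Lemma 9.** *There is a system $S(e)$, in unknowns $x_0,\ldots,x_r$ over $\mathbb N$, that is solvable iff $e\in E$. It consists of*

*(i) assignments $x_l=\kappa_l$ of constants to some unknowns, including $x_0=0$ and $x_1=e$;*

*(ii) additions $x_i+x_{i'}=x_{i''}$;*

*(iii) equations $\sum_l(a_lx_l+b_l)\beta^{x_l}=0$ with integer coefficients.*

*Only the assignment to $x_1$ depends on $e$. Moreover, (i) and (ii) imply that each left side in (iii) has absolute value less than $|\beta|^{x_r}$.*

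**Proof.** Apply Theorem 6, name the intermediate values, and use the identity $2uv=(u+v)^2-u^2-v^2$. This describes $E$ by linear equations and conditions $v'=v^2$ over $\mathbb N$. Replace each of the latter by (4) together with
$$d=2v+6,\qquad y=4v'+24v+36,\qquad y<w,\qquad w\beta^w=\beta^{w+d},$$
using fresh unknowns $d,y,w,x$. The last equation says that $w=\beta^d$. Since $d^2<\beta^d$ for even $d\ge6$, Lemma 8 shows that these conditions can be met iff $y=d^2$, that is, iff $v'=v^2$.

Give each exponent its own unknown, so that the exponential equations take the form (iii). Choose $\gamma\in\mathbb N$ such that $\sum_l(|a_l|+|b_l|)<2^\gamma$ in each of them. Add an unknown, to be numbered $x_r$, and require $x_r\ge2x_l+\gamma$ for each $x_l$ occurring in (iii). Since $\max(1,x_l)\le|\beta|^{x_l}$, this gives the stated bound. Finally, express all the linear equations and inequalities by (i) and (ii), using slack variables and partial sums. $\Box$

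To simulate addition, we place all the unknowns near an integer $T$ that is a short sum of powers of $\beta$. After division by $\beta^T$, an unknown $T+y$ supplies the term $T\beta^y+y\beta^y$. Multiplication by $T$ produces several shifted copies of any pattern of powers, and the copies have equal gaps. Equality of gaps is addition.

The obstacle is the remainder $y\beta^y$. In general it has too many nonzero digits to be cancelled by a bounded number of powers. Lemma 8(1) removes this obstacle: for every gap $d\geq 2$, it provides a three-term pattern whose remainders collapse to two terms.

We also need to tell the copies apart. Let $\mathcal Z$ be the set of sums of at most eight numbers $\pm\beta^i$, with $i\in\mathbb Z$ and repetitions allowed.

**Lemma 10.** *For each $n$ there are integers $c_0,\ldots,c_n$ and a real $\delta>0$ such that*
$$\Big|\sum_k c_kZ_k\Big|\ge\delta\max_k|Z_k|\qquad\text{for all }Z_0,\ldots,Z_n\in\mathcal Z.$$

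**Proof.** We first show that $\mathcal Z$ is closed in $\mathbb R$. Given a convergent sequence in $\mathcal Z$, pass to a subsequence in which the number of terms and their signs are constant. Arrange also that every exponent, and every difference of two exponents, is constant or tends to $\pm\infty$. Group the terms whose exponents differ by constants, and discard the groups with sum zero. No remaining group has exponents tending to $+\infty$, since the fastest such group would make the sequence diverge. The limit is therefore the sum of the remaining terms with constant exponents, and it lies in $\mathcal Z$.

It follows that
$$K=\{Z\in\mathcal Z^{n+1}:1\le\max_k|Z_k|\le|\beta|\}$$
is a compact set of nonzero rational vectors. Choose $\xi\in\mathbb R^{n+1}$ with coordinates linearly independent over $\mathbb Q$. Then $|\xi\cdot Z|$ has a positive minimum on $K$. The same is true for any rational vector close enough to $\xi$, and clearing its denominators gives $c$. Every nonzero vector in $\mathcal Z^{n+1}$ is a power of $\beta$ times a vector in $K$, so the inequality follows by scaling. $\Box$

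**Theorem 11.** *Let $\varepsilon\in\{1,-1\}$. There is a $\beta$-system $\Sigma(e)$, depending on $e$ only through one constraint $t'=t+e$, such that:*

1. *if $e\in E$, then $\Sigma(e)$ has a solution in which all the unknowns have sign $\varepsilon$;*
2. *if $\Sigma(e)$ has a solution in integers, then $e\in E$.*

**Proof.** Number the additions of $S(e)$ by $j=1,\ldots,J$, and let $k$ range over $0,\ldots,2J$. Take $c_k$ and $\delta$ from Lemma 10. The inequality there implies $c_0\ne0$. By negating all the $c_k$ if necessary, we may assume that $c_0$ has sign $\varepsilon$. Fix an integer $g\ge4$ with $\delta|\beta|^g>4$. None of these constants depends on $e$.

One unknown of $\Sigma(e)$ is called $T$. We write every other unknown as $T+y$, and refer to it by its *offset* $y$. Put
$$[y]=(T+y)\beta^y.$$
Any integer linear relation among $1$, $T$, and the quantities $\beta^y$ and $[y]$ becomes an equation of a $\beta$-system when multiplied by $\beta^T$. Order constraints between offsets, or between an offset and a constant, are also available.

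The system has four groups of conditions.

**(A)** There are offsets $w,z,m_k,n_k$ with $1\le w\le z$ and $z+g\le m_k$, such that
$$T=\sum_kc_k\beta^{m_k},\qquad [w]=\beta^z+\sum_kc_k\beta^{n_k}.$$

**(B)** For each $j$, there are offsets $u_j,u'_j,u''_j,v_j$, all between $0$ and $w$ inclusive. For each $j$ and $k$, there are offsets $y_{jk},y'_{jk},y''_{jk}$ with $z+g\le y_{jk}<y'_{jk}$ and $y'_{jk}+2\le y''_{jk}$. Write $Y_{jk}=\beta^{y''_{jk}}-2\beta^{y'_{jk}}+\beta^{y_{jk}}$. We require
$$[u''_j]-2[u'_j]+[u_j]=2\beta^{v_j}-2\beta^{u'_j}+\sum_kc_kY_{jk}.$$

**(C)** There are offsets $s_0,\ldots,s_r$ with $s_0\le s_l$. For each assignment $x_l=\kappa_l$, we require $s_l=s_0+\kappa_l$. If the $j$-th addition is $x_i+x_{i'}=x_{i''}$, we require
$$y_{j,2j-1}=s_0,\qquad y'_{j,2j-1}=s_{i'}+2,\qquad y_{j,2j}=s_i,\qquad y'_{j,2j}=s_{i''}+2.$$

**(D)** For each $l$, there are offsets $f_l,f_{lk}\ge s_r$. Write $D_l=\beta^{f_l}+\sum_kc_k\beta^{f_{lk}}$. We require $[s_0]=D_0$ and, for each equation (iii) of $S(e)$,
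$$\sum_l\big(a_l[s_l]+b_l\beta^{s_l}\big)=\sum_la_lD_l.$$

*Proof of part 1.* Let $x_0,\ldots,x_r$ solve $S(e)$. For the $j$-th addition $x_i+x_{i'}=x_{i''}$, put $d=x_{i'}+2$ and
$$u_j=X(d),\qquad u'_j=u_j+d,\qquad u''_j=u_j+2d,\qquad v_j=u_j+d+d^2.$$
Choose an even $\omega\geq 0$ such that $w=\beta^\omega$ exceeds all these numbers and $x_r$. Put $z=w+\omega$, so that $w\beta^w=\beta^z$. Choose an even $\sigma\ge x_r$ such that $s_0=\beta^\sigma$ is at least $w+z+g$, and put $s_l=s_0+x_l$.

For the $j$-th addition, put
$$m_{2j-1}=s_0-u_j,\qquad m_{2j}=s_i-u_j.$$
Let $m_0$ be a large even number. Every $m_k$ is then at least $z+g$, and so exceeds $x_r$. Define $T$ by the first equation of (A), and put
$$n_k=w+m_k,\qquad f_l=s_l+\sigma,\qquad f_{lk}=s_l+m_k,$$
$$(y_{jk},y'_{jk},y''_{jk})=(u_j+m_k,\;u'_j+m_k,\;u''_j+m_k).$$

All the order constraints hold, as do (A) and (C). In (B), the terms containing $T$ sum to $\sum_kc_kY_{jk}$, and the remaining terms agree by Lemma 8(1). In (D), we have $D_l=(T+s_0)\beta^{s_l}$, so $[s_l]-D_l=x_l\beta^{s_l}$. Hence (D) follows from $x_0=0$ and (iii).

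As $m_0$ increases through even numbers, the offsets grow at most linearly, whereas $T$ is $c_0\beta^{m_0}$ plus a constant. For large $m_0$, all the unknowns therefore have sign $\varepsilon$.

*Proof of part 2.* Take an integer solution, and put $x_l=s_l-s_0\in\mathbb N$. We show that these numbers solve $S(e)$. The assignments hold by (C).

The two equations of (A) give
$$w\beta^w-\beta^z=\sum_kc_k(\beta^{n_k}-\beta^{w+m_k}).$$
The left side has absolute value at most $2|\beta|^{w+z}$. If $n_k\ne w+m_k$ for some $k$, then by Lemma 10 the right side has absolute value at least
$$\tfrac12\delta|\beta|^{w+m_k}\ge\tfrac12\delta|\beta|^{w+z+g}>2|\beta|^{w+z}.$$
This is impossible, so both sides vanish. In particular, $w|\beta|^w=|\beta|^z$.

Fix $j$, and put $A_j=\beta^{u''_j}-2\beta^{u'_j}+\beta^{u_j}$, which is an integer. Substituting for $T$ in (B) gives
$$u''_j\beta^{u''_j}-2u'_j\beta^{u'_j}+u_j\beta^{u_j}-2\beta^{v_j}+2\beta^{u'_j}=\sum_kc_k(Y_{jk}-\beta^{m_k}A_j).$$
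The left side has absolute value at most $8w|\beta|^w=8|\beta|^z<|\beta|^{z+g}$. The right side is an integer multiple of $\beta^{z+g}$, so both sides vanish. Each $Y_{jk}-\beta^{m_k}A_j$ belongs to $\mathcal Z$. By Lemma 10,
$$Y_{jk}=\beta^{m_k}A_j\qquad\text{for all }k.\tag{6}$$

Put $d_k=y'_{jk}-y_{jk}\ge1$ and $d'_k=y''_{jk}-y'_{jk}\ge2$. Then
$$Y_{jk}=\beta^{y_{jk}}\big(1+\beta^{d_k}(\beta^{d'_k}-2)\big).$$
The second factors are integers coprime to $\beta$. By (6) their ratios are powers of $\beta$, so they are all equal. If $d_k<d_{k'}$ for some $k,k'$, it follows that
$$\beta^{d'_k}-2=\beta^{d_{k'}-d_k}(\beta^{d'_{k'}}-2).$$
Then $\beta$ divides $2$, so $\beta=\pm2$. But now the left side is $2$ modulo $4$, and the right side is $0$ modulo $4$. Thus all the $d_k$ are equal. By (C), the equality $d_{2j-1}=d_{2j}$ says that $s_{i'}-s_0=s_{i''}-s_i$. This is the $j$-th addition, so (ii) holds.

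Finally, dividing $[s_0]=D_0$ by $\beta^{s_0}$ shows that $\beta^{x_r}$ divides $T+s_0$. Dividing any other equation of (D) by $\beta^{s_0}$ gives
$$(T+s_0)\sum_la_l\beta^{x_l}+\sum_l(a_lx_l+b_l)\beta^{x_l}\equiv0\pmod{\beta^{x_r}}.$$
The second sum is therefore a multiple of $\beta^{x_r}$. Since (i) and (ii) hold, its absolute value is less than $|\beta|^{x_r}$, by Lemma 9. It is thus zero, and (iii) holds. $\Box$

Taking $\varepsilon=-1$ and applying Proposition 2 proves the first part of Theorem 5. The numbers of variables and atoms in the resulting sentence do not depend on $e$. Taking $\varepsilon=1$ and applying Proposition 3 gives the following.

**Corollary 12.** *Let $u_n=(an+b)\rho^n$ be an integer sequence, where $a\neq0$ and $\rho$ is an integer with $|\rho|\ge2$. If $U=\{u_n:n\in\mathbb N\}\cap\mathbb N$ is infinite, then the existential theory of $\langle\mathbb N;0,1,<,+,U\rangle$ is undecidable. In particular, this holds for $U=\{n2^n:n\in\mathbb N\}$.*

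This settles the repeated root case of [7, Section 1.4]. The sequences that the corollary omits are those for which $U$ is finite or forms an arithmetic or geometric progression, and these are set aside there as trivial.

### 4.3 Other Repeated Eigenvalues

The preceding construction uses integers that are close to large powers of the reciprocal of the eigenvalue. When that reciprocal is not an integer, there is a divisibility obstruction, which turns out to constrain every linear equation.

Fix a rational $\lambda$ with $0<|\lambda|<1$ and $1/\lambda\notin\mathbb Z$. Let $q$ be its positive denominator in lowest terms, and let $\ell$ be a prime dividing its numerator. Then $\lambda$ is small both for the usual absolute value $|\cdot|_\infty$ and for the $\ell$-adic one. Define $\kappa>0$ by $|\lambda|_\infty=|\lambda|_\ell^\kappa$.

Consider a sum
$$R=\sum_{i=1}^nw_i\lambda^{d_i},\qquad 0=d_1\le\cdots\le d_n,$$
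where the $d_i$ and $w_i$ are integers, $|w_i|\le W$, and $W\ge2$. Write $R_k$ for the sum of the first $k$ terms. Then $q^{d_k}R_k$ is an integer of absolute value at most $nWq^{d_k}$. For $v\in\{\infty,\ell\}$ we therefore have
$$|R_k|_v\ge(nWq^{d_k})^{-1}\qquad\text{if }R_k\neq0.\tag{7}$$
For $k<n$ we also have $|R-R_k|_v\le nW|\lambda|_v^{d_{k+1}}$. Together these give
$$R_k\ne0\ \text{ and }\ |R-R_k|_v\ge\tfrac12|R_k|_v\quad\Longrightarrow\quad d_{k+1}=O(d_k+\log W),\tag{8}$$
with a constant computable from $n$ and $\lambda$.

**Lemma 13.** *There is a constant $C$, computable from $n$ and $\lambda$, such that every nonzero sum $R$ of this form satisfies*
$$W^{-C}\le|R|_\infty/|R|_\ell^\kappa\le W^C.$$

**Proof.** Delete the longest initial segment with sum zero, and divide by the first remaining power of $\lambda$. This preserves the ratio, so we may assume that every $R_k$ is nonzero.

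Fix $v$, and take the least $k$ such that $|R-R_k|_v<\frac12|R_k|_v$. Such a $k$ exists, since the last index qualifies. Applying (8) at the earlier indices gives $d_k=O(\log W)$. By (7),
$$W^{-O(1)}\le\tfrac12|R_k|_v\le|R|_v\le nW.$$
These bounds hold for both choices of $v$, and the result follows. $\Box$

In the next two propositions, the implied constants are computable from the equation.

**Proposition 14.** *For $\lambda$ as above, and integers $a_i,b_i$, the set of solutions in $\mathbb N^n$ of*
$$\sum_{i=1}^n(a_it_i+b_i)\lambda^{t_i}=0$$
*is effectively Presburger definable.*

**Proof.** Consider a minimal solution, numbered so that $t_1\le\cdots\le t_n$. Put $d_i=t_i-t_1$, $D=d_n+3$ and $N=t_n+3$. We show that $D$ has a computable bound.

Apply (8) with $w_i=a_it_i+b_i$. The whole sum is zero and its proper initial sums are not, so
$$D=O(\log N).\tag{9}$$
Now write the equation as $t_1A+B=0$, where
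$$A=\sum_ia_i\lambda^{d_i},\qquad B=\sum_i(a_id_i+b_i)\lambda^{d_i}.$$
The coefficients in these two sums are $O(D)$.

Suppose that $A\neq0$. If $t_1\ne0$, then $B\ne0$, and Lemma 13 gives
$$t_1=\frac{|B|_\infty}{|A|_\infty}\le D^{O(1)}\left(\frac{|B|_\ell}{|A|_\ell}\right)^{\kappa}=D^{O(1)}\,|t_1|_\ell^\kappa\le D^{O(1)}.$$
The last step uses the fact that $t_1$ is an integer. Whether or not $t_1=0$, we obtain $N=t_1+D\le D^{O(1)}$. By (9), $D=O(\log D)$.

Suppose instead that $A=0$, so that also $B=0$. For each $k<n$, minimality gives $t_1A_k+B_k\neq0$. At least one of the initial sums $A_k,B_k$ is therefore nonzero. Applying (8) to that one gives $d_{k+1}=O(d_k+\log D)$. Again $D=O(\log D)$.

In both cases $D$ has a computable bound. For each ordering of the variables, and each tuple $(d_i)$ within this bound, the condition $t_1A+B=0$ is a linear equation in $t_1$ with rational coefficients. We obtain a Presburger definable set of solutions that contains all the minimal ones, and Lemma 4 applies. $\Box$

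### 4.4 Simple Eigenvalues

The remaining case follows from a known method, which goes back to Stewart's work on digits in two bases [12]. Closely related statements appear in [13] and [6]. We include a proof of the version that we need.

**Proposition 15.** *Fix a number field $F\subset\mathbb C$, and $\lambda,\mu\in F$ with moduli in $(0,1)$. For $a_i\in F$ and $\nu_i\in\{\lambda,\mu\}$, the set of solutions in $\mathbb N^n$ of $\sum_{i=1}^na_i\nu_i^{t_i}=0$ is effectively Presburger definable.*

**Proof.** Suppose first that only one base $\nu$ occurs. Take a minimal solution with $t_1\le\cdots\le t_n$, and put $d_i=t_i-t_1$. Suppose that $k<n$ and that $d_1,\ldots,d_k$ have been bounded. The nonzero number $\sum_{i\le k}a_i\nu^{d_i}$ then lies in a computable finite set. Its modulus is at most $|\nu|^{d_{k+1}}\sum_i|a_i|$, which bounds $d_{k+1}$. Thus all the $d_i$ are bounded. The truth of the equation depends only on the $d_i$, so Lemma 4 applies.

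If $\lambda$ and $\mu$ are multiplicatively dependent, then $\lambda^j=\mu^{j'}$ for some positive integers $j,j'$. Splitting the exponents into residue classes modulo $j$ or $j'$ reduces the equation to finitely many equations with one base.

Suppose finally that they are independent and that both occur. By Lemma 4 and the first paragraph, it suffices to bound the minimal solutions. Take one, put $z_i=\nu_i^{t_i}$, and number the terms so that $|z_1|\ge\cdots\ge|z_n|$. Let $N=3+\max_it_i$ and $L=\log N$. We prove by induction on $k$ that
$$\log|z_1/z_k|=O(L^{k-1}).\tag{10}$$

This is clear for $k=1$. Given (10), write the sum of the first $k$ terms as
$$R_k=A\lambda^s+B\mu^t.$$
Here $s$ and $t$ are the least exponents of the two bases among these terms, and an absent base has coefficient zero. By (10), exponents of the same base among these terms differ by $O(L^{k-1})$. Hence $h(A)$ and $h(B)$ are $O(L^{k-1})$.

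If $k<n$, then $R_k\ne0$, and we claim that
$$|R_k|\ge|z_k|\exp(-O(L^k)).$$
When $A$ or $B$ is zero, this follows from (2). Otherwise it follows from (2) and Theorem 7, since
$$|R_k|=|A\lambda^s|\cdot|(-B/A)\lambda^{-s}\mu^t-1|.$$
The equation also gives $|R_k|=O(|z_{k+1}|)$. This proves (10) for $k+1$.

At $k=n$ we have $A\lambda^s+B\mu^t=0$, and $A,B\neq0$ by minimality. Thus $h(\lambda^s\mu^{-t})=h(-B/A)=O(L^{n-1})$. By (3), both $s$ and $t$ are $O(L^{n-1})$. Every other exponent is within $O(L^{n-1})$ of one of them. So $N=O((\log N)^{n-1})$, which bounds $N$. $\Box$

**Proof of Theorem 5, second part.** Suppose that $M$ is not of integer type. Order constraints are already Presburger formulas, so it suffices to translate each probability equation.

In case (a) of Proposition 1, the number $1/\lambda$ is not an integer. Write the constant term of the equation as a multiple of $\lambda^{t_0}$, give each term its own variable, and clear denominators. Apply Proposition 14. Then set $t_0=0$, and identify the variables that were originally the same.

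In case (b), split each variable into the values $0$ and $1$ and, for larger values, into residue classes modulo a common period of the functions $c(t)$. On each piece the periodic contributions are constant. Proceed as before, using Proposition 15.

The assertion about two states follows from Proposition 1. $\Box$

In particular, $\mathbf{LMT}$ is decidable in the chain $M_\lambda$ of Section 2.3 exactly when $1/\lambda$ is not an integer.

## 5 Conclusion

For rational chains with at most three states, Theorem 5 locates the boundary of decidability for linear mixed-time equations with order constraints. A repeated eigenvalue such as $2/3$ is enough to make the polynomial formulas of [10] undecidable, but leaves the linear logic decidable. With a repeated eigenvalue such as $1/2$, the digits of the times themselves supply the missing arithmetic.

Two restrictions of the results suggest further questions. Our lower bound uses a conjunction of equations and order constraints, whereas that of [10] uses a single polynomial equation. We have not determined whether the order constraints can be removed at three states. Our decision procedure covers equations between probabilities, and their negations, but not comparisons by $<$. We leave open whether existential sentences with such linear comparisons are decidable in $M_{2/3}$.
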